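# THE AUCTION SHORTEST PATH ALGORITHM ON RANDOM GRIDS: A THREE-FIFTHS LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bertsekas's auction algorithm for shortest paths, with zero initial prices and without scaling or graph reduction, between opposite corners of a square grid of side $n$. When the arc lengths are random integers of order $L$, the worst case bound allows $O(n^3L)$ iterations, while the empirical estimate proposed for random problems predicts $O(n^3)$. We show that neither is the right order for a grid whose horizontal arcs have independent geometric lengths of mean $L\ge100$ and whose vertical arcs are one-way and have length $L$. With probability tending to one, the forward algorithm takes $n^3\min\{L^{3/5},n\}$ iterations there, up to a factor $O(\log^2n)$. The exponent $3/5$ comes from the Kardar–Parisi–Zhang geometry of the shortest paths. For the two-way grid with independent lengths uniform on $\{1,\dots,L\}$, $L\ge100$, we prove a lower bound of order $n^3\min\{L^{1/2},n\}/\log n$. Both lower bounds also hold for the two-sided algorithm, under every schedule and every tie-breaking rule.

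**Key words.** shortest path, auction, average complexity, lower bound, first-passage percolation

**AMS subject classifications.** 90C35, 68Q25, 60K35

## 1. Introduction

This paper determines, up to logarithmic factors, the running time of the auction shortest path algorithm of [Ber91] on a family of random problems. The algorithm extends and contracts a single path while raising node prices. Its worst case bound is proportional to the distance from origin to destination [Ber91, Prop. 5], and a small graph with one short cycle and one long arc shows that this dependence can occur.

Bertsekas considered this bound unrepresentative. He reported [Ber91, §2.2] that on randomly generated problems the number of iterations agrees, within a factor of about two, with

$$n_t-1+\sum_{i}(2n_i-1).\tag{1}$$

Here $n_i$ counts the nodes on a shortest path to $i$, and the sum is over the nodes $i\ne t$ that are no farther from the origin than the destination $t$. The size of the arc lengths does not appear in (1). He also called for an average complexity analysis that would identify the problems for which the method is suited [Ber91, §7].

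We consider two random problems with node set $\{0,\dots,n\}^2$, origin $o=(0,0)$, and destination $t=(n,n)$. Throughout, $L\ge100$ is an integer, which may depend on $n$ in any way.

- In the *uniform grid*, adjacent nodes are joined in both directions. All lengths are independent and uniform on $\{1,\dots,L\}$.
- In the *layered grid*, horizontally adjacent nodes are joined in both directions, by *east* and *west* arcs. Their lengths are independent and geometric on $\{1,2,\dots\}$ with mean $L$. Vertically adjacent nodes are joined only by a *north* arc, of length $L$.

For both problems, with high probability, (1) is $O(n^3)$ and the worst case bound is $O(n^3L)$. We prove that on the layered grid, with zero initial prices and with probability $1-O(1/\log n)$, the number $M$ of iterations of the forward algorithm satisfies

$$\frac{c\,n^3\min\{L^{3/5},n\}}{\log^2n}\ \le\ M\ \le\ C\,n^3\min\{L^{3/5},n\}\log^2n,\tag{2}$$

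where $c$ and $C$ are positive absolute constants. Thus randomness improves the factor $L$ in the worst case bound to $L^{3/5}$ and no further, until the count levels off at about $n^4$, the square of the number of nodes.

For the uniform grid we prove the lower bound $cn^3\min\{L^{1/2},n\}/\log n$, so the failure of (1) is not peculiar to the layered grid. Both lower bounds extend to the two-sided algorithm of [Ber91, §4.1].

To see where the exponent comes from, regard the price of the origin as time, which runs through about $nL$ integer values. A positive fraction of the nodes act as alarm clocks with periods of order $L$. Whenever a clock rings, the algorithm must travel to it along a shortest path, and clocks that ring together share part of the trip. At a given time about one node in $L$ is ringing. A branch of the shortest path tree of depth $r$ has width about $r^{2/3}$, so it holds about $r^{5/3}$ nodes. The unshared part of a trip therefore has about $L^{3/5}$ arcs, and there are about $n^3$ rings in all.

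We know of no earlier lower bound for this algorithm on random problems that exceeds (1) by a polynomial factor. Experimental studies of auction codes have reached differing conclusions; see [Lar97]. The experiments in [Ber91] used NETGEN graphs, about which we make no claim. Our bounds also do not concern the versions that scale the lengths [Ber91, §3] or delete arcs [BPS95].

The distances in the layered grid are those of a solvable first-passage percolation model studied in [Sep98], [OCo00], [Joh01], and [Mar09]. For the related exponential last-passage model, the depth and volume exponents of the tree of optimal paths are established in [BBB23]. We need estimates that allow ties, are uniform in $L$, and remain useful near the axes, so we prove them here, using methods due to others. These are Burke's theorem for geometric queues [DMO05], [Mar09], the generating function method of [Rai00] and [EJS23], and the coupling and random walk comparison of [FaS20] and [BBS20]. What is new is the link between this geometry and the price dynamics, and the running time bounds that result.

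In §2 we reduce the iteration count to properties of the shortest paths. In §3 we treat the uniform grid. In §4 we derive the geometric estimates for the layered grid, and in §5 we prove (2).

## 2. Counting iterations

Consider a graph with $N$ nodes and positive integer lengths $a_{ij}$. Assume that every node can be reached from $o$ and can reach $t$.

The *forward algorithm* starts with the path $P=(o)$ and prices $p=0$. Let $i$ be the last node of $P$. If $p_i<\min_j\{a_{ij}+p_j\}$, it raises $p_i$ to this minimum and removes $i$ from $P$, unless $i=o$. This is a *contraction at $i$*. Otherwise it appends a minimizing node $j$ to $P$. It stops when $t$ is appended.

By [Ber91, Props. 1 and 4], the algorithm terminates, and at all times $p_i\le a_{ij}+p_j$ on every arc, with equality on $P$. An *execution* is a run with any choice among tied nodes.

Let $D_i$ be the distance from $o$ to $i$, and let $\bar a_{ij}=D_i+a_{ij}-D_j\ge0$ be the *reduced length*. An arc is *tight* if $\bar a_{ij}=0$. The tight arcs form an acyclic graph. If a path of tight arcs, possibly empty, leads from $i$ to $k$, then $i$ is an *ancestor* of $k$ and $k$ is a *descendant* of $i$. Let $\gamma_i$ be the least positive reduced length of an arc leaving $i$, with $\gamma_i=\infty$ if there is none.

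Call $f_i=p_i+D_i$ the *level* of $i$. At all times,

$$p_o\le f_i\le\bar a_{ij}+f_j\ \text{ for every arc }(i,j),\qquad f_i=p_o\ \text{ for }i\in P.\tag{3}$$

A contraction at $i$ raises $f_i$ to $\min_j\{\bar a_{ij}+f_j\}$. We always have $p_o\le D_t$, with equality at termination. Let $S_i$ be the set of values smaller than $D_t$ that $f_i$ takes during an execution.

Call a node $k$ *periodic* if it has a neighbor $j$ such that $(j,k)$ is tight and $(k,j)$ has the least reduced length among the arcs leaving $k$. Its *period* is $\tau_k=\bar a_{kj}=a_{jk}+a_{kj}$.

**PROPOSITION 1.** *Every execution has the following properties.*

(a) *It takes at most $2\sum_i|S_i|+3N$ iterations. For $\Theta\le D_t$, it takes at least $\sum_i|S_i\cap[0,\Theta)|$ iterations to reach $p_o\ge\Theta$.*

(b) *If $i$ is an ancestor of $k$, then $S_k\subseteq S_i$.*

(c) *$|S_i|\le\sum_k(1+D_t/\gamma_k)$, where $k$ ranges over the descendants of $i$.*

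(d) *If $k$ is periodic, then $S_k=\{D_k,D_k+\tau_k,D_k+2\tau_k,\dots\}\cap[0,D_t)$.*

*Proof.* (a) Once $p_o\ge\Theta$, all levels are at least $\Theta$, so each value in $S_i\cap[0,\Theta)$ has been left by a contraction at $i$. Conversely, the contractions at $i$ start from distinct values in $S_i\cup\{D_t\}$. Extensions outnumber contractions by at most $N$.

(b) Just before the contraction that raises $f_k$ from $\sigma\in S_k$, (3) gives $\sigma=p_o\le f_i\le f_k=\sigma$.

(c) Call a value in $S_k$ *original* if it is $D_k$, or if it was produced by a contraction at $k$ whose minimum is attained on an arc that is not tight. By (3), such a contraction raises $f_k$ by at least $\gamma_k$. Hence $k$ has at most $1+D_t/\gamma_k$ original values. Every other value in $S_k$ belongs to $S_j$ for some tight arc $(k,j)$. Following tight arcs, we see that each value in $S_i$ is original at some descendant of $i$.

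(d) Just before a contraction at $k$, (3) gives $f_j=f_k=p_o$, and no level is smaller. The new level of $k$ is therefore $p_o+\tau_k$. □

Let $M(\Theta)$ be the least number of iterations in which an execution reaches $p_o\ge\Theta$. From now on, $n$ exceeds a suitable absolute constant and $\ell=\log n$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$ or $L$.

### 2.1. Periodic nodes with random periods

By Proposition 1, a node inherits an arithmetic progression from each periodic descendant. The next proposition shows that these progressions overlap little when the periods are random and no node is charged with too many of them.

We work in the following setting, where $c_0>0$ is a constant. There is a set $\mathcal O$ of at least $c_0n^2$ nodes. Each $k\in\mathcal O$ has a tight incoming arc $(j_k,k)$ of fixed length and a *return arc* $(k,j_k)$. All lengths are fixed except those of the return arcs, and the following hold.

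1. The return arcs have independent lengths, which do not affect the distances $D_i$. Each takes any given value with probability at most $1/L$.
2. There are numbers $\lambda$ and $\Theta\le D_t$ such that each return arc has length at most $\lambda$ with probability at least $c_0$. When it does, $k$ is periodic with period $\tau_k=a_{j_kk}+a_{kj_k}\le2L$, and $D_k+n\tau_k/16<\Theta$.
3. Each $k\in\mathcal O$ is assigned to $r$ of its ancestors in a fixed way, and no node is assigned more than $W+1$ members of $\mathcal O$.

**PROPOSITION 2.** *In this setting, $M(\Theta)\ge cn^3r$ with probability at least $1-C(n^{-2}+W\ell/L)$. The constants depend only on $c_0$.*

*Proof.* Put $\nu=\lfloor n/16\rfloor$. Let $Z_k=\{D_k+m\tau_k:1\le m\le\nu\}$ if the return arc of $k$ has length at most $\lambda$, and let $Z_k=\emptyset$ otherwise. Let $\mathcal O_i$ be the set of nodes assigned to $i$. By Proposition 1,

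$$M(\Theta)\ge\sum_i\Big|\bigcup_{k\in\mathcal O_i}Z_k\Big|\ge r\sum_{k\in\mathcal O}|Z_k|-\sum_i\ \sum_{k,k'\in\mathcal O_i,\ k\ne k'}|Z_k\cap Z_{k'}|.\tag{4}$$

By Chebyshev's inequality, the first term on the right is at least $c_0r\nu|\mathcal O|/2$ with probability $1-O(n^{-2})$.

Let $\rho(u)$ count the factorizations $u=m\tau$ with $1\le m\le\nu$ and $1\le\tau\le2L$. For $k\ne k'$, condition 1 and the Cauchy–Schwarz inequality give

$$\mathbf E|Z_k\cap Z_{k'}|\le L^{-2}\sum_u\rho(u)\rho(u+D_k-D_{k'})\le L^{-2}\sum_u\rho(u)^2.$$

The last sum counts the solutions of $m\tau=m'\tau'$. For given $m'\le m$, the number $\tau'$ must be a multiple of $m/\gcd(m,m')$, so there are at most $2L\gcd(m,m')/m$ solutions. Moreover, $\sum_{m'\le m}\gcd(m,m')/m$ is at most the number of divisors of $m$. Summing over $m\le\nu$ gives $\sum_u\rho(u)^2\le CLn\ell$.

The subtracted sum in (4) has at most $r|\mathcal O|W$ terms, so its mean is at most $Cr|\mathcal O|Wn\ell/L$. By Markov's inequality, it exceeds $c_0r\nu|\mathcal O|/4$ with probability at most $CW\ell/L$. □

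### 2.2. The two-sided algorithm

The *reverse algorithm* is the forward algorithm run from $t$ on the reversed graph, with prices $-p$. The *two-sided algorithm* interleaves the two on a common price vector, initially zero, and stops when their paths meet. Let $M'(\Theta)$ be the analogue of $M(\Theta)$ for the reverse algorithm.

**PROPOSITION 3.** *Let $\Theta>0$, let $U=\{i:D_i<\Theta\}$, and let $U'$ be the set of nodes whose distance to $t$ is less than $\Theta$. Suppose that $U$ and $U'$ are disjoint and that no arc leads from $U$ to $U'$. Then, under every schedule, the two-sided algorithm takes at least $\min\{M(\Theta),M'(\Theta)\}$ iterations.*

*Proof.* We claim that, as long as $p_o<\Theta$ and $-p_t<\Theta$, the forward path stays in $U$, the reverse path stays in $U'$, and each side acts as it would alone.

Assume this up to some iteration. The reverse side has changed prices only in $U'$, and a forward iteration at a node of $U$ reads none of these prices. If it appends a node $j$, then $D_j=p_o-p_j<\Theta$, so $j\in U$. The same reasoning applies to a reverse iteration, and the claim follows by induction.

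Thus the paths cannot meet before one side, acting as it would alone, has reached its threshold. □

Reversing all arcs and rotating the square by $180^\circ$ preserves the law of both random grids. For them, $M'(\Theta)$ therefore has the same law as $M(\Theta)$.

## 3. The uniform grid

Here we use only the fact that a ball of radius $r$ in the grid has $O(r^2)$ nodes.

**PROPOSITION 4.** *On the uniform grid with $L\ge100$, with probability at least $1-C/\log n$, every execution of the forward or two-sided algorithm from zero prices takes at least $cn^3\min\{L^{1/2},n\}/\log n$ iterations.*

*Proof.* Each $a_{ij}/L$ stochastically dominates a uniform variable on $[0,1]$. Hence the probability that some simple path of $h$ arcs from $o$ has length at most $hL/20$ is at most

$$4^h(h/20)^h/h!\le(e/5)^h.\tag{5}$$

Take $h=n$ and $\Theta=nL/20$. Except with exponentially small probability, $U\subseteq\{x+y<n\}$ and, symmetrically, $U'\subseteq\{x+y>n\}$. Then $\Theta\le D_t$ and Proposition 3 applies. It remains to bound $M(\Theta)$.

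Choose $cn^2$ disjoint $3\times3$ blocks in the region $n/100\le x+y\le n/50$. In a block with center $k$, let $j_k$ be the west neighbor of $k$. Put $k$ in $\mathcal O$ if both of the following hold:

- the arc $(j_k,k)$ and the sixteen arcs of the ring around $k$ have length at most $L/20$;
- the six arcs between $k$ and its other three neighbors have length at least $L/2$.

These events are independent for different blocks and have probability at least $c$. So $|\mathcal O|\ge c_0n^2$ except with exponentially small probability. They do not involve the arcs $(k,j_k)$. We condition on all lengths except those of the return arcs of $\mathcal O$.

For $k\in\mathcal O$, any ring node can be reached from any other at cost at most $L/5$. Consequently, no shortest path from $o$ uses $(k,j_k)$, and $(j_k,k)$ is tight. The other three arcs leaving $k$ have reduced length at least $L/2-L/5$. If $a_{kj_k}\le\lambda=L/20$, then $k$ is periodic with $\tau_k\le L/10$, and

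$$D_k+n\tau_k/16\le nL/50+nL/160<\Theta.$$

Let $r=\lceil\min\{L^{1/2},n\}/\ell\rceil$, and assign $k$ to the last $r$ nodes of a shortest path to $k$. If $r=1$, we may take $W=0$. Otherwise we may take $W\le Cr^2\le CL/\ell^2$. Proposition 2 completes the proof. □

Since all distances are at most $2nL$, (5) with $h=40n$ also shows that, with high probability, no shortest path from $o$ has more than $40n$ arcs. The estimate (1) is then $O(n^3)$, as stated in §1.

## 4. Shortest paths in the layered grid

Write the length of an east arc as $1+w$, and call $w$ its *weight*. North arcs have weight zero. We write $X\sim\mathrm G(s)$ if $\mathbf P(X\ge k)=s^k$ for $k=0,1,\dots$. The east weights are then independent $\mathrm G(q)$ variables, where $q=1-1/L$. We extend them to all of $\mathbb Z^2$. Let $T(i,k)$ be the least weight of an east/north path from $i$ to $k$, and $T(i,k)=\infty$ if there is no such path.

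The quantity $T(o,(x,y))$ is nonincreasing in $y$. It is nondecreasing in $x$, because a path may omit its last east arc and go north instead. Hence the function

$$x+Ly+T(o,(x,y))\tag{6}$$

increases strictly with $x$. It is the distance from $o$ when west arcs are excluded, and by this monotonicity west arcs cannot improve it. So (6) equals $D_{(x,y)}$, whatever the west lengths are, and no west arc is tight.

Denote the node $(x,d-x)$ by $[d,x]$, and call $d$ its *stage* and $x$ its *position*. A *solution* is a family of functions $H_d$, $d\ge0$, satisfying

$$H_d(x)=\min\{H_{d-1}(x),\ H_{d-1}(x-1)+w_d(x)\},\tag{7}$$

where $w_d(x)$ is the weight of the east arc into $[d,x]$. One solution is $F_d(x)=T(o,[d,x])$. For $d'<d$ we have

$$H_d(x)=\min_z\{H_{d'}(z)+T([d',z],[d,x])\}.$$

We call the minimizers $z$ the *roots* of $[d,x]$ at stage $d'$.

A path changes position by $0$ or $1$ at each stage, so two paths that exchange order must meet. Let $i=[d',z]$ satisfy $T(i,[d,x])<\infty$, and let $H$ be a finite solution. Suppose either that $x'>x$ and $[d,x']$ has a root at most $z$ at stage $d'$, or that $x'<x$ and it has such a root at least $z$. Then an optimal path from that root to $[d,x']$ meets an optimal path from $i$ to $[d,x]$. Exchanging their final parts gives

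$$T(i,[d,x'])-T(i,[d,x])\le H_d(x')-H_d(x).\tag{8}$$

### 4.1. Stationary solutions

Define the *gaps* $g_d(x)=H_d(x)-H_d(x-1)$, and put

$$\mu_d(x)=\min\{g_{d-1}(x),w_d(x)\},\qquad\Delta_d(x)=g_{d-1}(x)-w_d(x).$$

With $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$, (7) gives

$$H_d(x)=H_{d-1}(x)-\Delta_d(x)_+=H_{d-1}(x-1)+\mu_d(x),\qquad g_d(x)=\mu_d(x)+\Delta_d(x-1)_+.\tag{9}$$

Define also the *dual weights* $w^*_d(x)=\mu_d(x)+\Delta_d(x-1)_-$.

We use the following consequence of memorylessness. If $X\sim\mathrm G(s)$ and $Y\sim\mathrm G(s')$ are independent, then

$$\min\{X,Y\}\sim\mathrm G(ss')\text{ and is independent of }X-Y.\tag{10}$$

A solution is *stationary with parameter $s$* if its initial gaps are independent $\mathrm G(s)$ variables, independent of the weights. In that case (10) shows that all the variables $\mu_1(x),\Delta_1(x)$ are independent. The pair $(g_1(x),w_1^*(x))$ is formed from $\mu_1(x)$ and $\Delta_1(x-1)$ exactly as $(g_0(x),w_1(x))$ is formed from $\mu_1(x)$ and $\Delta_1(x)$. Induction on $d$ now gives two facts.

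(S1) For each $d\ge1$, the variables $g_d(x)\sim\mathrm G(s)$ and $w_d^*(x)\sim\mathrm G(q)$, $x\in\mathbb Z$, are all independent.

(S2) For each $x$, the variables $\Delta_1(x),\Delta_2(x),\dots$ are independent and identically distributed.

For (S2), note that $\Delta_d(x)$ is independent of the gaps $g_d(u)$, $u\le x$. These gaps and the later weights determine all later $\Delta_{d'}(x)$.

We also need Burke's theorem. Let $s<s'$, and let $A(x)\sim\mathrm G(s)$ and $B(x)\sim\mathrm G(s')$, $x\in\mathbb Z$, be independent. Put

$$J(x)=\max_{u\le x}\sum_{u<u'\le x}\big(A(u')-B(u')\big),\quad\text{so that}\quad J(x)=\big(J(x-1)+A(x)-B(x)\big)_+.$$

(S3) The *departures* $\min\{J(x-1)+A(x),B(x)\}$ are independent $\mathrm G(s)$ variables, and $\mathbf P(J(x)=0)\le(1-s/s')/(1-s')$.

To verify this, let $X\sim\mathrm G(s/s')$ and $Y\sim\mathrm G(s')$ be independent. If $J(x-1)$ has the law of $(X-Y)_+$, then $J(x-1)+A(x)$ has the law of $X$ by (10). By (10) again, the next departure is $\mathrm G(s)$ and is independent of $J(x)$, which has the law of $(X-Y)_+$. Start the recursion from this law at a position $-x_0$ and let $x_0\to\infty$. It converges to $J$ because the drift is negative. Finally, $\mathbf P(X\le Y)\le(1-s/s')\mathbf E(Y+1)$.

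**PROPOSITION 5.** *For $0<s<s'<1$, there are stationary solutions $H$ and $H'$, with parameters $s$ and $s'$ and with the same weights, that have the following property. For all $d$ and $x$, the gaps $g_d(u)$, $u\le x$, of $H$ are independent of the gaps $g'_d(u)$, $u>x$, of $H'$.*

*Proof.* Take a stationary solution $H'$ with parameter $s'$, and let $\Delta$ and $w^*$ refer to it. Let $K$ solve (7) with the weights $w^*$, starting from fresh independent $\mathrm G(s)$ gaps. By (S1) and induction, at each stage the gaps of $K$ are independent $\mathrm G(s)$ variables, independent of the gaps of $H'$ at that stage. Put

$$E_d=K_d-H'_d,\qquad Q_d(x)=\min_{u\le x}E_d(u),\qquad H_d=H'_d+Q_d.$$

The minimum exists almost surely because $s<s'$. By (9),

$$E_d(x)=\min\{E_{d-1}(x)+\Delta_d(x)_+,\ E_{d-1}(x-1)+\Delta_d(x-1)_-\}.$$

Since $\min\{u_+,u_-\}=0$ for every $u$, it follows that

$$\begin{aligned}Q_d(x)&=\min\{E_{d-1}(x)+\Delta_d(x)_+,\ Q_{d-1}(x-1)\}\\&=\min\{Q_{d-1}(x)+\Delta_d(x)_+,\ Q_{d-1}(x-1)+\Delta_d(x)_-\}.\end{aligned}$$

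Adding $H'_d(x)$ and using (9), we find that $H$ solves (7) with the original weights.

Let $A$ and $B$ be the gaps of $K_d$ and $H'_d$. Then $K_d-H_d=J$ and $H_d(x)=\min\{K_d(x),H_d(x-1)+B(x)\}$. So the gaps of $H_d$ are the departures in (S3). For $d=0$, this shows that $H$ is stationary with parameter $s$. For every $d$, the departures up to $x$ depend only on $A(u)$ and $B(u)$ for $u\le x$, which gives the asserted independence. □

### 4.2. The width of a branch

The law $\mathrm G(s)$ has mean $m=s/(1-s)$ and variance $V(s)=s/(1-s)^2\ge m^2$. Define the *speed* of the corresponding stationary solution by

$$v(s)=1-\frac{V(qs)}{V(s)}=1-\frac{q}{(1+m/L)^2}.\tag{11}$$

It increases from $1/L$ to $1$ as $s$ goes from $0$ to $1$. For a speed $v$ we write $\theta=\min\{v,1-v\}$.

Direct calculation gives, for $m\ge1$,

$$\frac{dv}{d\log m}=2(1-v)\frac m{L+m},\qquad\frac m{L+m}\le v\le\frac{3m}{L+m},\qquad\frac{d\log s}{d\log m}=\frac1{1+m}.$$

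In particular, $m\ge1$ whenever $v\ge3/L$, and then $dv/d\log m$ is of order $\theta$. Consequently, if $v\ge6/L$, the mean varies by a bounded factor over the speeds in $[v-\theta/2,v+\theta/2]$, and on that interval

$$\frac c{\theta m}\le\frac{d\log s}{dv}\le\frac C{\theta m}.\tag{12}$$

**PROPOSITION 6.** *Consider a stationary solution of speed $v\ge6/L$. Let $0<\delta\le1/2$ and $1\le r\le d$. With probability at least $1-Ce^{-c\delta^3\theta r}$, every root $z$ of $[d,x]$ at stage $d-r$ satisfies $|x-z-vr|\le\delta\theta r$.*

*Proof.* By (S1) we may take $d=r$ and translate $x$ freely. We may also assume that $\delta\theta r\ge2$.

Fix $0\le x\le r$. For $\alpha,\beta<0$, let $H^{\alpha,\beta}$ be the value of $H_r(x)$ when $H_0(0)=0$ and the independent initial gaps are $\mathrm G(e^\alpha)$ at positions $\le0$ and $\mathrm G(e^\beta)$ at positions $\ge1$. We claim that

$$\mathbf E\,e^{(\alpha-\beta)H^{\alpha,\beta}}=e^{\phi(\alpha)-\phi(\beta)},\qquad\phi(b)=(r-x)\log(1-e^b)-r\log(1-qe^b).\tag{13}$$

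By (9), $H_r(x)=H_0(x)-\sum_{d=1}^r\Delta_d(x)_+$, and this does not involve the initial gaps beyond $x$. Weighting by $e^{(\alpha-\beta)H_0(x)}$ turns the gaps at $1,\dots,x$ into $\mathrm G(e^\alpha)$ variables and contributes the factor $((1-e^\beta)/(1-e^\alpha))^x$. Under the new law, (S2) applies. Also $g_0(x)=\mu_1(x)+\Delta_1(x)_+$ is a sum of independent terms, so dividing generating functions gives

$$\mathbf E\,e^{(\beta-\alpha)\Delta_1(x)_+}=\frac{(1-e^\alpha)(1-qe^\beta)}{(1-e^\beta)(1-qe^\alpha)}.$$

This proves (13). By (11),

$$\phi''(b)=V(e^b)\big(x-r\,v(e^b)\big).\tag{14}$$

Write $H^{\alpha,\beta}=\min\{X(\alpha),Y(\beta)\}$, where $X$ and $Y$ are the minima over starting positions $z\le0$ and $z\ge0$, respectively. Couple the initial gaps monotonically in their parameters. Then $X$ is nonincreasing and $Y$ is nondecreasing. Let $e^b$ be the parameter of the given solution.

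First choose $x$ with $\delta\theta r/2\le x-vr\le\delta\theta r$. Choose $\eta$ so that $e^{b+2\eta}$ has speed $v+\delta\theta/4$. By (12), $\eta\ge c\delta/m$. A root with $x-z-vr>\delta\theta r$ is negative, and if one exists then

$$X(b+\eta)\le X(b)\le Y(b)\le Y(b+2\eta).$$

In that case $H^{b+\eta,b}=H^{b+\eta,b+2\eta}$. By the Cauchy–Schwarz inequality and (13), this has probability at most

$$\mathbf E\,e^{\frac\eta2(H^{b+\eta,b}-H^{b+\eta,b+2\eta})}\le\exp\Big(-\tfrac12\big[\phi(b)-2\phi(b+\eta)+\phi(b+2\eta)\big]\Big).$$

By (14), $\phi''\ge m^2\delta\theta r/4$ on $[b,b+2\eta]$. The bound is therefore at most $e^{-c\delta^3\theta r}$.

For the other direction, choose $x$ with $\delta\theta r/2\le vr-x\le\delta\theta r$, and let $e^{b-2\eta}$ have speed $v-\delta\theta/4$. A root with $x-z-vr<-\delta\theta r$ is positive, and its existence forces $H^{b,b-\eta}=H^{b-2\eta,b-\eta}$. In the same way, this has probability at most

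$$\exp\Big(\tfrac12\big[\phi(b)-2\phi(b-\eta)+\phi(b-2\eta)\big]\Big)\le e^{-c\delta^3\theta r},$$

because now $\phi''\le-cm^2\delta\theta r$ on $[b-2\eta,b]$. □

We next transfer this estimate to paths from the origin. In the rest of §4, ancestors and descendants are taken in the whole quadrant. For two nodes of the square this does not change the relation.

**PROPOSITION 7.** *Let $k=[d,x]$ with $12/L\le v=x/d<1$. Let $0<\delta\le1/2$ and $1\le r\le d$. With probability at least $1-Ce^{-c\delta^3\theta r}$, every ancestor $[d-r,z]$ of $k$ satisfies $|x-z-vr|\le2\delta\theta r$.*

*Proof.* Take a stationary solution of speed $v+\delta\theta$, and apply Proposition 6 with $\delta/2$ at depths $d$ and $r$. With the required probability, all roots of $k$ at stage $0$ are negative, and all its roots at stage $d-r$ are at least $x-vr-2\delta\theta r$.

Suppose a shortest path $\pi$ from $o$ to $k$ passes through $[d-r,z]$ with $z<x-vr-2\delta\theta r$. An optimal path to $k$ for the stationary solution starts to the left of $\pi$ and is to its right at stage $d-r$. The two paths therefore meet before that stage. Switching to $\pi$ at the meeting point gives another optimal path for the stationary solution. So $z$ is a root, which is a contradiction.

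Speed $v-\delta\theta$ gives the other inequality. □

### 4.3. The number of long branches

**PROPOSITION 8.** *Let $i=[d,x]$ with $24/L\le v=x/d<1$, and let $1\le r\le d\le2n$. The probability that $i$ has a descendant at stage $d+r$ is at most $C(\ell/(\theta r))^{2/3}$.*

*Proof.* Put $\delta=C_1(\ell/(\theta r))^{1/3}$, where $C_1$ is a large constant. We must prove the bound $C\delta^2$, and may assume that $\delta\le1/8$. We shall apply Propositions 6 and 7 a total of $O(n)$ times. For large $C_1$, the total failure probability is $O(n^{-2})=O(\delta^2)$, and we discard these failures.

*Step 1: Locating the descendant.* Let $k=[d+r,x+u]$ with $0\le u\le r$. Put $v_k=(x+u)/(d+r)$ and $\theta_k=\min\{v_k,1-v_k\}$. Since $r\le d$, we have $v_k\ge v/2$ and $\theta_k\ge\theta/2$. Also,

$$u-v_kr=\frac d{d+r}(u-vr),\qquad v_k-v=\frac{u-vr}{d+r}.\tag{15}$$

Apply Proposition 7 with $\delta/8$ to each such $k$. If $k$ descends from $i$, then (15) gives $|u-vr|\le\delta\theta_kr/2$. Hence $|v_k-v|\le\delta\theta_k/4$, so $\theta_k\le2\theta$, and

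$$|u-vr|\le\delta\theta r.\tag{16}$$

*Step 2: Comparison with random walks.* Let $s$ and $s'$ have speeds $v-4\delta\theta$ and $v+4\delta\theta$, and put $j_0=\lfloor\delta\theta r\rfloor$. For a given $h\ge r$, start the solutions $H,H'$ of Proposition 5 at stage $d-h$. By Proposition 6, for $1\le j\le j_0$:

- the roots of $[d,x+j]$ for $H'$ at stage $d-h$ are less than $x-vh-\delta\theta h$;
- the roots of $[d,x-j]$ for $H$ at stage $d-h$ are greater than $x-vh+\delta\theta h$.

Thus (8) applies simultaneously to all nodes $i'=[d-h,z]$ with $|x-z-vh|\le\delta\theta h$. For $1\le j\le j_0$ it gives

$$\begin{aligned}T(i',[d,x+j])-T(i',i)&\le B_1+\dots+B_j,\\T(i',[d,x-j])-T(i',i)&\le-(A_1+\dots+A_j),\end{aligned}\tag{17}$$

where $A_l=g_d(x-l+1)\sim\mathrm G(s)$ and $B_l=g'_d(x+l)\sim\mathrm G(s')$. By Proposition 5, all these variables are independent.

We use (17) with $h=d$ and $i'=o$. We use it again with $h=r$ in the lattice obtained by reversing the arcs and rotating by $180^\circ$. This gives, for every $k$ satisfying (16),

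$$\begin{aligned}T([d,x-j],k)-T(i,k)&\le\hat B_1+\dots+\hat B_j,\\T([d,x+j],k)-T(i,k)&\le-(\hat A_1+\dots+\hat A_j).\end{aligned}\tag{18}$$

The first construction uses the weights up to stage $d$, and the second uses those after stage $d$. We choose their initial data independently, so that the four sequences $A,B,\hat A,\hat B$ are independent.

If $i$ is an ancestor of $k$, then $T(o,\cdot)+T(\cdot,k)$ is minimized over stage $d$ at $i$. By (17) and (18),

$$\sum_{l\le j}(B_l-\hat A_l)\ge0\quad\text{and}\quad\sum_{l\le j}(\hat B_l-A_l)\ge0\qquad\text{for all }j\le j_0.\tag{19}$$

*Step 3: Estimating the walks.* The two walks in (19) are independent and have the same law. By (12), $\log(s'/s)$ is of order $\delta/m$, where $m$ is the mean at speed $v$. Both $1-s$ and $1-s'$ are of order $1/m$, and $s\ge1/2$. By (S3), the probability that one walk stays nonnegative forever is at most $(1-s/s')/(1-s')\le C\delta$.

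With $\zeta=\sqrt{s'/s}$ we have

$$\mathbf E\,\zeta^{\hat A_1-B_1}=1-\frac{(\sqrt{s'}-\sqrt s)^2}{(1-\sqrt{ss'})^2}\le e^{-c\delta^2}.$$

So the probability that the walk is negative at some time after $j_0$ is at most

$$\sum_{j>j_0}e^{-c\delta^2j}\le C\delta^{-2}e^{-c\delta^3\theta r}\le C\delta,$$

provided $C_1$ is large. Each walk thus stays nonnegative up to time $j_0$ with probability at most $C\delta$. Hence (19) has probability at most $C\delta^2$. □

## 5. Running time on the layered grid

Put $R=\min\{L^{3/5},n\}$. In this section $g$, $\mu$, and $\Delta$ refer to the solution $F$. By (6) and (9), for $0<x<d$ the north arc into $[d,x]$ has reduced length $\Delta_d(x)_+$, and the east arc into $[d,x]$ has reduced length $\Delta_d(x)_-$. The east and north arcs along the two axes are tight.

### 5.1. The lower bound

**PROPOSITION 9.** *On the layered grid with $L\ge100$, with probability at least $1-C/\log n$, every execution of the forward or two-sided algorithm from zero prices takes at least $cn^3R/\log^2n$ iterations.*

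*Proof.* Take $\Theta=nL/3$. The set $U$ lies in the rows $y<n/3$, and $U'$ lies in the rows $y>2n/3$. So $\Theta\le D_t$, and by Proposition 3 it suffices to bound $M(\Theta)$. We shall show that, with probability $1-O(1/n)$, the east weights put us in the setting of Proposition 2, with west arcs as the return arcs.

*Step 1: Periodic nodes.* Call $[d,x]$ a *candidate* if $n/32\le d\le n/16$, $d/3\le x\le2d/3$, and $x$ is a multiple of $3$. For a constant $\kappa$ to be chosen, let $\mathcal O$ be the set of candidates satisfying

$$g_{d-1}(x-1)\ge4L,\qquad L\le g_{d-1}(x)\le\kappa L,\tag{20}$$

$$w_d(x-1),\,w_d(x),\,w_d(x+1),\,w_{d+1}(x)<L,\qquad w_{d+1}(x+1)\ge(\kappa+3)L.\tag{21}$$

For $k=[d,x]\in\mathcal O$, the east arc into $k$ is tight and has length at most $L$. By (9), $g_d(x)\ge3L$ and $g_d(x+1)\le(\kappa+1)L$. Hence the north and east arcs leaving $k$ both have reduced length at least $2L$. If the west arc leaving $k$ has length at most $\lambda=L$, then $k$ is periodic with $\tau_k\le2L$. This happens with probability $1-q^L\ge1/2$.

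We now bound $|\mathcal O|$ from below. Fix a stage $d$ in the given range. Each of the following assertions fails with probability at most $Ce^{-cn}$.

First, $F_{d'}(d')\le2d'L$ for $d'=d-1$ and $d'=d$, since $F_{d'}(d')$ is a sum of $d'$ independent weights. The gaps of $F$ are nonnegative, so at most $2d/\kappa$ of the gaps $g_{d-1}(x)$, $1\le x\le d-1$, exceed $\kappa L$. Also, every candidate $k$ at stage $d$ has $D_k\le3dL$. If $\tau_k\le2L$, this gives

$$D_k+n\tau_k/16\le5nL/16<\Theta.$$

Second, take a stationary solution of speed $1/6$. By (11), its gaps have mean at least $0.08L$. By Proposition 6 with $\delta=1/2$, all nodes $[d-1,x']$ with $d/3-2\le x'\le2d/3$ have nonnegative roots at stage $0$. By (8), the gaps of $F$ in (20) are then at least the corresponding stationary gaps. The latter are independent, and each is at least $4L$ with probability at least $c$. Thus at least $c_1d$ candidates at stage $d$ satisfy the two lower bounds in (20), for an absolute constant $c_1>0$. With $\kappa=4/c_1$, at least $c_1d/2$ of them satisfy all of (20).

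Third, the events (21) for the candidates at stage $d$ are independent of each other and of $F_{d-1}$, and each has probability at least $c$. So at least $cd$ candidates at stage $d$ belong to $\mathcal O$.

A union bound over $d$ gives $|\mathcal O|\ge c_0n^2$ and condition 2 of §2.1. Condition 1 holds because the west lengths do not affect the distances.

*Step 2: Assignment to ancestors.* Let $r=\lceil R/\ell^2\rceil$, which is at most $n/64$ for large $n$. Assign each $k\in\mathcal O$ to the last $r$ nodes of a shortest path to $k$.

Apply Proposition 7 to every candidate $k$ and every depth $1\le h<r$, with $\delta=C_1(\ell/h)^{1/3}$ and $C_1$ large. With probability $1-O(1/n)$, whenever a candidate $k=[d+h,x+u]$ descends from $i=[d,x]$, we have

$$\Big|u-\frac{x+u}{d+h}\,h\Big|\le C\ell^{1/3}h^{2/3}.$$

(When $\delta>1/2$ this holds trivially, because the left side is at most $h$.) Since $h\le d$, the first identity in (15) gives $|u-hx/d|\le C\ell^{1/3}h^{2/3}$. So, for given $i$ and $h$, there are at most $C\ell^{1/3}h^{2/3}$ possible nodes $k$.

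If $r=1$, we may take $W=0$. Otherwise $r\le2R/\ell^2$, and summing over $h$ gives

$$W\le C\ell^{1/3}r^{5/3}\le CL/\ell^3.$$

All the events used so far depend only on the east weights and the auxiliary stationary solution. Conditioning on these and applying Proposition 2, we obtain $M(\Theta)\ge cn^3r$ with the required probability. □

### 5.2. The upper bound

**PROPOSITION 10.** *On the layered grid with $L\ge100$, with probability at least $1-C/\log n$, every execution of the forward algorithm from zero prices takes at most $Cn^3R\log^2n$ iterations.*

*Proof.* Let $r=\lceil L^{3/5}\rceil$ if $L^{3/5}\le n$, and let $r=2n+1$ otherwise. In both cases $r\le L$ and $r\le3R$. Let $X$ be the number of nodes that have a descendant in the square $r$ stages later. Let $Y_k$ be the number of ancestors of $k$ that lie fewer than $r$ stages before $k$.

For the nodes counted by $X$ we use $|S_i|\le D_t$, and for the others we use Proposition 1(c). This gives

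$$\sum_i|S_i|\le D_tX+\sum_kY_k\Big(1+\frac{D_t}{\gamma_k}\Big).\tag{22}$$

The path along the bottom row and up the last column shows that $D_t\le3nL$ with probability $1-O(1/n)$.

*Step 1: The mean of $X$.* If $r=2n+1$, then $X=0$. Otherwise $r\le n$, and we apply Proposition 8 at stage $d$ with depth $\min\{r,d\}$. It covers all but at most $2+24d/L$ nodes of that stage. The sum of $\theta^{-2/3}$ over the positions $0<x<d$ is at most $Cd$. Hence

$$\mathbf EX\le1+\sum_{d=1}^{2n}\Big(2+\frac{24d}L+\frac{Cd\,\ell^{2/3}}{\min\{r,d\}^{2/3}}\Big)\le Cn^2\ell L^{-2/5}.$$

In either case, $nL\,\mathbf EX\le Cn^3R\ell$.

*Step 2: The mean of $Y_k$.* Here we must allow for ties. Condition on all the distances in the square. This imposes a separate constraint on each east weight, so these weights remain independent. At a node with a tight incoming north arc, the constraint on the incoming east weight is only that it be at least a given nonnegative integer. By memorylessness, equality has conditional probability $1/L$.

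Thus, conditionally, the nodes have a second tight incoming arc independently, each with probability at most $1/L$. The expected number of tight paths of $h$ arcs ending at $k$ is then at most $(1+1/L)^h$. Since $r\le L$, we get $\mathbf EY_k\le er$.

*Step 3: Small reduced lengths.* The variable $Y_k$ is determined by the east weights in the rectangle with corners $o$ and $k$. Condition on these weights. To each of the at most three arcs leaving $k$, associate a random length that has not been conditioned on. For the east and west arcs this is the arc's own length. For the north arc it is the length of the east arc with the same end node; if there is none, the north arc is tight.

Given all other lengths, a prescribed positive reduced length can arise from at most one value of the associated length. So $\gamma_k$ takes each positive integer value with conditional probability at most $3/L$. It follows that, with probability $1-O(1/n)$, all nodes satisfy $\gamma_k\ge L/n^3$. It also follows that

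$$\mathbf E\Big[\frac{Y_k}{\gamma_k};\ \gamma_k\ge\frac L{n^3}\Big]\le\mathbf EY_k\cdot\Big(\frac1L+\frac3L\sum_{L/n^3\le u\le L}\frac1u\Big)\le\frac{Cr\ell}L.$$

Restrict to the event that $D_t\le3nL$ and all $\gamma_k\ge L/n^3$. By the three steps, the expectation of the right side of (22) over this event is at most $Cn^3R\ell$. The right side of (22) does not depend on the execution, so Markov's inequality and Proposition 1(a) complete the proof. □

Propositions 9 and 10 together give (2). In particular, if $L=\lceil n^\beta\rceil$ for a fixed $\beta>0$, then for the forward algorithm on the layered grid,

$$\frac{\log M}{\log n}\longrightarrow3+\min\{3\beta/5,\ 1\}\qquad\text{in probability}.$$

Two questions remain open. We have not proved a matching upper bound for the two-sided algorithm. For the uniform grid, the conjectured universality of the exponent $2/3$ in planar first-passage percolation suggests that $L^{1/2}$ in Proposition 4 can be replaced by $L^{3/5}$. Proposition 2 would give this, up to logarithmic factors, from an analogue of Proposition 7 for that grid.
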